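# A Condition Number for Alternating Proximal Descent: Nearly Tight Rates for Every Isotropic Quadratic Coupling of Vector Blocks

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider alternating proximal gradient descent, the cyclic method behind the receding horizon algorithm RHAPD for smoothed online convex optimization with predictions. The objective is a positive definite quadratic plus arbitrary separable convex costs. The step sizes are constant across sweeps and satisfy the usual descent condition. We define an explicit number $\Gamma$ from the triangular part of the quadratic and prove that $O(\Gamma)$ sweeps always halve the optimality gap.

Our main result is a converse for each individual coupling matrix, update order and choice of step sizes. It requires an isotropic coupling and blocks of dimension at least two. The relaxation time, in the worst case over stage costs (constraints allowed) and initial points, is then $\Omega(\Gamma/\log^2(2N))$ for $N$ blocks. It is $\Omega(\Gamma/m)$ when each coupling term involves at most $m$ blocks. As an application, take $\mu$-strongly convex stage costs, squared $q$-th differences of weight $\gamma\ge\mu$ as switching costs, and a long horizon. The best step sizes then give relaxation time $\Theta_q((\gamma/\mu)^{1-1/(2q)})$.

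## 1 Introduction

Many tasks in control and learning call for actions $x_1,\dots,x_N$ that are good at each stage and do not vary abruptly. Smoothed online convex optimization (SOCO) expresses this through stage costs $f_t(x_t)$ and a switching cost that couples nearby actions. When predictions are available, the learner sees $f_t,\dots,f_{t+W-1}$ before choosing $x_t$.

Li, Qu and Li [2] showed that $W$ iterations of an offline gradient method can then be carried out online. The regret therefore decays in $W$ as fast as the offline method converges. Senapati, Shenai and Rajawat [1] applied this idea to alternating proximal gradient descent (APGD), which updates the stages cyclically. Their algorithm RHAPD uses no momentum, yet it often beat accelerated methods in their experiments. Their bounds do not show this. They asked, in connection with a smooth variant, whether the bounds can be tightened. We study that question for the proximal algorithm.

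The underlying problem is to determine how fast cyclic descent is on a *given* coupling. For gradient descent, the condition number is the answer. Sun and Ye [4] pointed out that cyclic descent has no agreed counterpart. The known rates require special matrices, or are attained only by special matrices, or describe a single sweep (Table 1).

| Work | Setting | Result | In what sense sharp |
|---|---|---|---|
| [1] | RHAPD, cost $\frac\gamma2\lVert x_t-x_{t-1}\rVert^2$, $\gamma\ge\mu$ | Bound of order $\gamma/\mu$ at best | No matching lower bound |
| [5, 6] | Linear systems, consistently ordered or Stieltjes | Square-root speedup | Within these classes |
| [4, 9] | Linear systems | Bounds from extreme eigenvalues | On particular matrices |
| [11, 12, 13] | Linear or composite quadratic problems | Contraction of one sweep | For one sweep (see Remark 1) |
| This work | Every isotropic coupling, $d\ge2$, all convex stage costs | Relaxation time $O(\Gamma)$ | On every matrix, within $O(\min\{m,\log^2 2N\})$ |

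*Table 1: Rates for cyclic descent. Here $d$ is the block dimension and $m$ is the largest number of blocks in one coupling term.*

### 1.1 Contributions

Throughout, the coupling is quadratic, the objective is strongly convex, and the step sizes guarantee descent.

- **Upper bound (Theorem 1).** We define the sweep condition number $\Gamma$ and show that $k$ sweeps reduce the gap by the factor $2^{1-k/(5\Gamma)}$, for arbitrary nonsmooth stage costs. This gives a regret bound for RHAPD.
- **Lower bound for each matrix (Theorem 3).** For isotropic couplings and $d\ge2$, the worst-case relaxation time equals $\Gamma$ up to a factor $O(\min\{m,\log^22N\})$. The factor is an absolute constant under an explicit condition. The hard trajectories decay exactly geometrically, so the bound is not a transient effect.
- **Consequences (Section 6).** In the same setting, we determine the order of the best rate for switching costs of every order $q$. Alternation matches accelerated proximal gradient descent for $q=1$ and is polynomially slower for $q\ge2$. We also obtain a nearly optimal relaxation parameter for every positive definite matrix.

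The lower bounds choose the initial point together with the stage costs. They do not concern one particular initialization policy.

## 2 Related Work

### 2.1 Online Optimization with Predictions

The reduction from online to offline algorithms is due to [2]. It was extended to longer memory in [3] and to cyclic updates in [1]. We use it unchanged.

### 2.2 Cyclic Descent and Over-Relaxation

For quadratic objectives, APGD is successive over-relaxation. Young [5] and Kahan [6] proved its square-root speedup for consistently ordered and Stieltjes matrices, respectively. Peng and Yin [16] optimized step sizes for block least squares. Bounding the eigenvalues of the *linear* iteration by Rayleigh quotients is classical [6, 7, 8], and $\Gamma$ is equivalent to the quotient that arises there. We show that this quotient also controls the nonsmooth iteration in finite time, and that suitable stage costs nearly attain it.

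General bounds through triangular truncation appear in [9, 10, 14]. Sun and Ye [4] give matrices on which such bounds are nearly attained. Kamri, Hendrickx and Glineur [15] compute worst cases over function classes. The Xu–Zikatanov identity [11] gives the exact contraction of one linear sweep, and sharp one-sweep estimates for constrained and composite problems were obtained recently [12, 13].

### 2.3 Frequency-Domain Methods

Our upper bound is a dissipativity argument in the spirit of [17]. The polygonal hard instances adapt the roots-of-unity cycles that Goujaud, Taylor and Dieuleveut [18] built for the heavy-ball method; see also [19]. APGD cannot cycle, so we need slowly shrinking spirals. We obtain them for an arbitrary matrix from the subharmonicity of the spectral radius, due to Vesentini [20].

**Notation.** Bold letters collect all stages. We write $\|u\|_B^2=u^*Bu$, where $u^*$ is the conjugate transpose. The spectral radius is $\operatorname{spr}$, and $\|B\|$ is the spectral norm. The letter $C$ denotes absolute constants, and $c_q,C_q$ denote positive constants that depend only on $q$.

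## 3 Problem Formulation

We minimize
$$J(\mathbf x)=\sum_{t=1}^Nf_t(x_t)+H(\mathbf x),\qquad x_t\in\mathbb R^d,$$
where $H$ is the total switching cost, also called the coupling.

**Assumption 1.** Each $f_t:\mathbb R^d\to\mathbb R\cup\{+\infty\}$ is closed and proper, and $f_t-\frac\mu2\|\cdot\|^2$ is convex for a given $\mu\ge0$. Constraints are included in $f_t$.

**Assumption 2.** $H(\mathbf x)=\frac12\mathbf x^{\mathsf T}Q\mathbf x-\langle\mathbf b,\mathbf x\rangle+\text{const}$, with $Q\succeq0$ and $A:=Q+\mu I\succ0$.

One sweep of APGD computes, for $t=1,\dots,N$,
$$x_t^{(k+1)}=\operatorname{prox}_{\tau_tf_t}\!\Big(x_t^{(k)}-\tau_t\nabla_tH\big(x_1^{(k+1)},\dots,x_{t-1}^{(k+1)},x_t^{(k)},\dots,x_N^{(k)}\big)\Big).\tag{1}$$
Any other fixed order is obtained by relabelling the blocks. Write $A=D+L+L^{\mathsf T}$, with $D$ block diagonal and $L$ strictly block lower triangular. Put
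$$P=\operatorname{diag}\big((\tau_t^{-1}+\mu)I_d\big),\qquad E=P-\tfrac12D,\qquad K=\tfrac12(L-L^{\mathsf T}),$$
and $M=P+L=E+K+\frac12A$.

**Assumption 3.** The step sizes $\tau_t>0$ satisfy $E\succ0$.

For the switching cost $\frac\gamma2\|x_t-x_{t-1}\|^2$ and a common step, this is the condition $\frac\mu2+\frac1\tau-\gamma>0$ of [1]. The lower bounds need one more assumption.

**Assumption 4.** $d\ge2$, and the coupling is isotropic: $Q=Q_0\otimes I_d$ for an $N\times N$ matrix $Q_0$.

The matrix $Q_0$ may be dense. Assumption 4 covers squared Euclidean norms of finite differences, and the least-squares term of the multi-task lasso with a shared design.

Let $h_t=f_t-\frac\mu2\|\cdot\|^2-\langle b_t,\cdot\rangle$ and $h(\mathbf x)=\sum_th_t(x_t)$. As $f_t$ varies, $h_t$ ranges over all closed proper convex functions. Up to a constant, $J=h+\frac12\|\cdot\|_A^2$. The optimality conditions of the proximal steps show that (1) is equivalent to
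$$-M\big(\mathbf x^{(k+1)}-\mathbf x^{(k)}\big)-A\mathbf x^{(k)}\in\partial h\big(\mathbf x^{(k+1)}\big).\tag{2}$$

Let $\mathbf x^\star$ minimize $J$ and put $G_k=J(\mathbf x^{(k)})-J(\mathbf x^\star)$. For fixed $Q$, $\mu$ and step sizes, the **worst-case relaxation time** is
$$T=\frac1{1-\varrho},\qquad \varrho=\sup\ \limsup_{k\to\infty}G_k^{1/k}.$$
The supremum is over all stage costs satisfying Assumption 1 and all initial points with $G_0<\infty$. The dynamic regret of an online algorithm with actions $\mathbf x$ is $J(\mathbf x)-J(\mathbf x^\star)$.

## 4 Upper Bound for Proximable Stage Costs

### 4.1 The Sweep Condition Number

With maxima taken over nonzero *complex* vectors, define
$$\alpha=\max_z\frac{z^*Ez}{z^*Az},\qquad \Lambda=\max_z\frac{z^*Az}{z^*Ez},\qquad \beta^2=\max_z\frac{|z^*Kz|^2}{(z^*Az)(z^*Ez)},$$
and
$$\Gamma=\alpha+\Lambda+\beta^2 .$$
Since $\alpha\Lambda\ge1$, we have $\Gamma\ge2$. Only $\beta$ depends on the update order. Because $z^*Kz$ is purely imaginary,
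$$\frac\Gamma6\le\max_z\frac{|z^*Mz|^2}{(z^*Az)(z^*Ez)}\le\frac{3\Gamma}2 .$$

### 4.2 Rate of Convergence of APGD

The analysis has three steps. Put $u_k=\mathbf x^{(k)}-\mathbf x^\star$ and
$$\hat h(u)=h(\mathbf x^\star+u)-h(\mathbf x^\star)+\langle A\mathbf x^\star,u\rangle .$$
Then $\hat h$ is convex, $\hat h\ge0=\hat h(0)$, and $G_k=\hat h(u_k)+\frac12\|u_k\|_A^2$. With $\Delta=u_{k+1}-u_k$ and $\bar u=\frac12(u_k+u_{k+1})$, relation (2) reads
$$v:=-(E+K)\Delta-A\bar u\in\partial\hat h(u_{k+1}).$$

**i) Sufficient decrease.** We have $\hat h(u_{k+1})-\hat h(u_k)\le\langle v,\Delta\rangle$ and $\langle K\Delta,\Delta\rangle=0$. Hence
$$G_{k+1}\le G_k-\|\Delta\|_E^2.\tag{3}$$

**ii) Comparison with the optimum.** Convexity gives $\hat h(u_{k+1})\le\langle v,\bar u+\frac12\Delta\rangle$. Adding $\frac12\|\bar u+\frac12\Delta\|_A^2$ and dropping the term $-\frac12\|\Delta\|_E^2$, we obtain
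$$G_{k+1}\le-\langle\bar u,(E+K)\Delta\rangle-\tfrac12\|\bar u\|_A^2+\tfrac18\|\Delta\|_A^2.\tag{4}$$

**iii) Removing a telescoping part of $K$.** The term $\langle\bar u,K\Delta\rangle$ can be large in a single sweep. The next lemma, proved in Appendix A, shows that the part not controlled by $\beta$ cancels across sweeps.

**Lemma 1.** *There is a real symmetric matrix $S$ such that $|\langle u,(K+S)w\rangle|\le\beta\|u\|_A\|w\|_E$ for all real $u,w$.*

**Theorem 1 (Upper bound).** *Under Assumptions 1–3, for every initial point with $G_0<\infty$,*
$$\sum_{k\ge1}G_k\le2\Gamma G_0\qquad\text{and}\qquad G_k\le2^{\,1-k/(5\Gamma)}G_0 .$$
*In particular, $T\le8\Gamma$.*

*Proof.* Let $V(u)=\frac12\langle u,(E-S)u\rangle$, so that $\langle\bar u,(E-S)\Delta\rangle=V(u_{k+1})-V(u_k)$. Lemma 1 gives
$$-\langle\bar u,(K+S)\Delta\rangle\le\tfrac12\|\bar u\|_A^2+\tfrac{\beta^2}2\|\Delta\|_E^2 .$$
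Insert both into (4), and use $\|\Delta\|_A^2\le\Lambda\|\Delta\|_E^2$ and (3):
$$G_{k+1}\le V(u_k)-V(u_{k+1})+\Big(\frac{\beta^2}2+\frac\Lambda8\Big)(G_k-G_{k+1}).\tag{5}$$
Lemma 1 with $w=u$ gives $|\langle u,Su\rangle|\le\|u\|_E^2+\frac{\beta^2}4\|u\|_A^2$. Since $\|u_k\|_A^2\le2G_k$,
$$-\tfrac{\beta^2}4G_k\le V(u_k)\le\big(2\alpha+\tfrac{\beta^2}4\big)G_k .$$
Summing (5) therefore yields, for every $n$,
$$\sum_{k=1}^nG_k\le\big(2\alpha+\tfrac34\beta^2+\tfrac18\Lambda\big)G_0\le2\Gamma G_0 .$$
The gaps are nonincreasing, so $nG_n\le2\Gamma G_0$. Thus any $\lceil4\Gamma\rceil\le5\Gamma$ consecutive sweeps halve the gap, which proves the second bound. Finally, $T\le1+5\Gamma/\ln2\le8\Gamma$. ∎

**Remark 1.** No estimate for a single sweep can give Theorem 1. Take two scalar blocks with $A_{11}=A_{22}=1$, $A_{12}=-(1-\varepsilon^2)$ and $E=\varepsilon I$, for small $\varepsilon$. Then $|z^*Kz|^2\le(z^*Az)\|z\|^2$, so $\Gamma\le4/\varepsilon$. For $h=0$ and $\mathbf x^{(0)}=(1,1)$, we have $G_0=\varepsilon^2$, $\|\Delta\|=O(\varepsilon^2)$, and equality in (3). The first sweep removes only a fraction $O(\varepsilon^3)$ of the gap.

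### 4.3 Regret Bound for RHAPD

Say that $H$ has memory $q\ge1$ if the blocks $Q_{st}$ vanish for $|s-t|>q$. Let $\mathcal I$ be an initialization in which $x_t^{(0)}$ depends only on $f_1,\dots,f_{t-q}$. For $q=1$ this includes the policy of [1].

Induction on $k$ and $t$ in (1) shows that $x_t^{(k)}$ depends only on $f_1,\dots,f_{t+(k-1)q}$. RHAPD can therefore play $x_t^{(\lceil W/q\rceil)}$ at time $t$, and Theorem 1 gives the following.

**Corollary 2 (Regret of RHAPD).** *Under Assumptions 1–3, if $H$ has memory $q$, then*
$$\operatorname{Reg}(\mathrm{RHAPD})\le2^{\,1-W/(5q\Gamma)}\operatorname{Reg}(\mathcal I).$$

## 5 Lower Bound for Isotropic Couplings

### 5.1 Normalization

Assumptions 2–4 are in force in this section and in Appendices B–F. Every matrix above is then an $N\times N$ matrix tensored with $I_d$, and we drop that factor. This does not change $\alpha$, $\Lambda$ or $\beta$; for $\beta$, sum over the $d$ components and apply the Cauchy–Schwarz inequality.

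Rescaling the blocks preserves the form of (2) and the class of functions $h$, so we assume $E=I$. We work in a plane of $\mathbb R^d$, identified with $\mathbb C$. The remaining coordinates stay zero, and $h_t$ does not depend on them.

For a unit vector $z\in\mathbb C^N$, define real numbers $a=a(z)$ and $s=s(z)$ by
$$z^*Az=a,\qquad z^*Kz=is .$$
Then $1/\alpha\le a\le\Lambda$ and $|s|\le\beta\sqrt a$. Conjugating $z$ preserves $a$ and changes the sign of $s$. If $\beta>0$, fix a unit vector whose values $a_0$ and $s_0>0$ satisfy $\beta^2=s_0^2/a_0$.

Call a trajectory *geometric with ratio $r$* if $0<G_0<\infty$ and $G_k=r^{2k}G_0$ for all $k\ge1$. Let $T_0$ be the supremum of $1/(1-r^2)$ over all geometric trajectories, or $1$ if there are none. Then $1\le T_0\le T$.

### 5.2 Hard Instances

The construction has three steps.

**i) Turning eigenvectors into trajectories.** By (2), $\mathbf x^{(k)}=\lambda^kz$ is a trajectory if $\sigma\mathbf x^{(k)}\in\partial h(\mathbf x^{(k)})$ for all $k$ and
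$$\Big[(\lambda-1)(I+K)+\tfrac{\lambda+1}2A+\sigma\lambda I\Big]z=0.\tag{6}$$
The cost $\frac\sigma2|x|^2$ realizes any real $\sigma\ge0$. Nonsmooth costs also realize complex values.

**Lemma 2 (Appendix B).** *Suppose (6) holds with $z\ne0$ and $\lambda\neq0$. A geometric trajectory with ratio $|\lambda|$ exists in each of the following cases:*

1. *$\sigma$ is real and nonnegative;*
2. *$\arg\lambda=2\pi/p$ for an integer $p\ge3$, and $|\operatorname{Im}\sigma|\le\tan(\pi/p)\operatorname{Re}\sigma$;*
3. *$\lambda$ is real and negative, and $\operatorname{Re}\sigma\ge0$.*

**ii) Keeping an eigenvalue under perturbation.** For $|\lambda|=1$, equation (6) reduces to a Hermitian eigenvalue problem, whose extreme eigenvalues are Rayleigh quotients. We need $|\lambda|<1$, where the problem is no longer normal. The next lemma makes this passage with no dependence on $N$.

**Lemma 3 (Appendix C).** *Let $c\in\mathbb R$ and $\delta>0$. Let $F$ be a square matrix function, holomorphic near the disc $|w-c|\le13\delta$. If $|w_0-c|\le2\delta$, then*
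$$\big(\operatorname{spr}F(w_0)\big)^2\le\max_{w\in[c-\delta,c+\delta]}\operatorname{spr}F(w)\cdot\max_{|w-c|\le13\delta}\operatorname{spr}F(w).$$

**iii) Matching the terms of $\Gamma$.** Each case of Lemma 2 covers one regime.

**Lemma 4 (Quadratic costs, Appendix D).** *We have $\alpha\le161\,T_0$. If $\beta>0$, then $\beta^2\le C(2+a_0)T_0$.*

**Lemma 5 (Polygonal costs, Appendix E).** *If $\beta>0$ and $s_0\ge a_0\ge5000$, then $\beta^2\le192\,T_0$.*

**Lemma 6 (Subspace constraints, Appendix F).** *We have $\|D\|\le8T_0$. If $\beta^2\le\|K\|$, then $\|K\|\le96\,T_0+11\sqrt\Lambda$.*

**Theorem 3 (Lower bound for every isotropic coupling).** *There is an absolute constant $C$ such that, under Assumptions 2–4:*

*(a) $\Gamma\le CT+2\Lambda$. In particular, $T\ge\Gamma/(2C)$ whenever $\Gamma\ge4\Lambda$.*

*(b) If $H$ is a sum of convex quadratics, each depending on at most $m$ blocks, then $\Gamma\le CmT$.*

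*(c) In all cases, $\Gamma\le C\,T\log_2^2(2N)$.*

*The same bounds hold with $T_0$ in place of $T$.*

*Proof.* We first show that
$$\beta^2\le CT_0\qquad\text{or}\qquad\beta^2\le\min\{\|K\|,\Lambda\}.\tag{7}$$
This is trivial if $\beta=0$. If $a_0\le5000$, use Lemma 4. If $s_0\ge a_0\ge5000$, use Lemma 5. In the remaining case $s_0<a_0$. Then $\beta^2<s_0$, and $s_0\le\min\{\|K\|,\Lambda\}$.

Part (a) follows from (7) and $\alpha\le161T_0$. For the other parts it remains to bound $\Lambda$.

A positive semidefinite matrix with $m$ diagonal blocks is at most $m$ times its block diagonal. In case (b) this gives $A\preceq mD$, and so $\Lambda\le8mT_0$ by Lemma 6.

For (c), put $\ell=\log_2(2N)$. If $\beta^2>\|K\|$, then (7) gives $\|K\|\le CT_0$. Otherwise Lemma 6 applies. In both cases
$$\|K\|\le CT_0+11\sqrt\Lambda .$$
Bisect the index set recursively, as in the usual triangular truncation bound. This writes $A-D$ as a sum of at most $\ell$ matrices. Each is a direct sum of matrices $\left(\begin{smallmatrix}0&X^{\mathsf T}\\X&0\end{smallmatrix}\right)$ and zero blocks, where $X$ is a submatrix of $2K$. Hence
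$$\Lambda\le\|D\|+2\ell\|K\|\le C\ell T_0+22\ell\sqrt\Lambda\le C\ell T_0+\tfrac12\Lambda+242\ell^2 .$$
Since $T_0\ge1$, we get $\Lambda\le C\ell^2T_0$. ∎

**Remark 2.** The instances for (a) have finite stage costs. Those for (b) and (c) may restrict a stage to a linear subspace. We have not tried to optimize $C$, and the value given by the proof is large.

## 6 Examples

### 6.1 Switching Costs of Any Order

Let $\nabla x_t=x_t-x_{t-1}$, with $x_0,\dots,x_{1-q}$ given, and take
$$H(\mathbf x)=\frac\gamma2\sum_{t=1}^N\|\nabla^qx_t\|^2,\qquad \mu>0,\qquad\kappa:=\gamma/\mu\ge1.\tag{8}$$
The cases $q=1,2,3$ penalize velocity, acceleration and jerk.

**Theorem 4.** *Consider the switching cost (8) under Assumption 1.*

*(a) The step sizes $\tau_t^{-1}=\frac12\big((Q_0)_{tt}-\mu\big)+\gamma\kappa^{-1/(2q)}$ give $\Gamma\le C_q\kappa^{1-1/(2q)}$ for all $N$ and $d$. Consequently,*
$$\operatorname{Reg}(\mathrm{RHAPD})\le2\exp\Big(-\frac{c_qW}{\kappa^{1-1/(2q)}}\Big)\operatorname{Reg}(\mathcal I).$$

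*(b) If $d\ge2$ and $N\ge\kappa^{1/(2q)}+q+1$, then all step sizes $\tau_1,\dots,\tau_N$ satisfying Assumption 3 give $T\ge c_q\kappa^{1-1/(2q)}$.*

The proof is in Appendix G. For $q=1$, part (a) improves the time scale of [1] from order $\kappa$ to order $\sqrt\kappa$. This is the order of Young's linear theory [5]. The accelerated online method of [2] has time scale $\sqrt{(l+4\gamma)/\mu}$ and requires $l$-smooth stage costs.

Accelerated proximal gradient descent [23] needs $O_q(\sqrt\kappa)$ iterations per halving for every $q$. By part (b), no step sizes satisfying Assumption 3 let APGD match it when $q\ge2$.

### 6.2 The Relaxation Parameter of an Arbitrary Matrix

Let $\mu=0$, $Q=Q_0\otimes I_d\succ0$, and $\tau_t=\omega/(Q_0)_{tt}$ with $0<\omega<2$. Then $E=\varepsilon D$ with $\varepsilon=\frac1\omega-\frac12$. Define $\alpha_D,\Lambda_D,\beta_D$ as in Section 4.1, with $D$ in place of $E$. We have
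$$\Gamma=\varepsilon\alpha_D+\frac{\Lambda_D+\beta_D^2}{\varepsilon}.$$
Minimizing over $\varepsilon$ and applying Theorems 1 and 3 gives the following.

**Corollary 5.** *Let $d\ge2$, let $m$ be as in Theorem 3(b), and define $\omega_\star$ by $\frac1{\omega_\star}-\frac12=\sqrt{(\Lambda_D+\beta_D^2)/\alpha_D}$. For every $\omega\in(0,2)$,*
$$T(\omega_\star)\le16\sqrt{\alpha_D(\Lambda_D+\beta_D^2)}\le C\min\{m,\log_2^2(2N)\}\,T(\omega).$$

As a check on the formula for $\Gamma$, take $\omega=1$ and $Q_0=(1-\eta)\mathbf 1\mathbf 1^{\mathsf T}+\eta I$, with $N\ge3$ and $0<\eta\le\frac12$. The vector $z_t=N^{-1/2}e^{2\pi it/N}$ has $z^*Az=\eta$ and $|z^*Kz|=\frac{1-\eta}2\cot\frac\pi N$. Together with $\|K\|\le N$, this gives $\Gamma=\Theta(N^2/\eta)$. This is the order found for this matrix by Sun and Ye [4].

## 7 Conclusion

For isotropic quadratic couplings and $d\ge2$, the number $\Gamma$ determines the worst-case relaxation time of APGD for every matrix, order and descent step size. The result is tight up to constants for switching costs of bounded memory, and up to $\log^2(2N)$ in general.

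We do not know whether the logarithm is needed for dense matrices, or whether Theorem 3 holds for scalar blocks. Non-quadratic switching costs are not covered.

## Appendix A (Factorization of the skew part)

We prove Lemma 1. If $\beta=0$, then $K=0$ and we take $S=0$. Otherwise, the definition of $\beta$ shows that
$$\Pi(y)=A+\frac{2iy}\beta K+y^2E\succeq0\qquad\text{for all real }y.$$
We use the matrix Fejér–Riesz theorem on the real line [21]. It states that a matrix polynomial of degree $2n$ that is positive semidefinite on $\mathbb R$ equals $Z(y)^*Z(y)$ there, for a complex matrix polynomial $Z$ of degree at most $n$.

Write $Z(y)=X+iyY$. Comparing coefficients gives
$$X^*X=A,\qquad Y^*Y=E,\qquad X^*Y-Y^*X=2K/\beta .$$
Let $R$ be the entrywise real part of $\beta X^*Y$. Then $R-R^{\mathsf T}=2K$, so $S=R-K$ is symmetric. For real $u,w$,
$$|\langle u,Rw\rangle|\le\beta\|Xu\|\,\|Yw\|=\beta\|u\|_A\|w\|_E .\qquad∎$$

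## Appendix B (Geometric trajectories)

We prove Lemma 2. We need convex functions $h_t$ with $\sigma x\in\partial h_t(x)$ at every point $x=\lambda^kz_t$. If $z_t=0$, take $h_t=0$. Now let $z_t\ne0$.

*Case 1.* Take $h_t(x)=\frac\sigma2|x|^2$.

*Case 2.* Let
$$\phi(x)=\max_{0\le j<p}\frac{\operatorname{Re}\big(xe^{-i(2j+1)\pi/p}\big)}{\cos(\pi/p)}$$
be the gauge of the polygon whose vertices are the $p$-th roots of unity. At a nonzero point $x$ on the ray through a vertex, $\phi(x)=|x|$ and
$$\partial\phi(x)=\Big\{\frac x{|x|}(1+iy):|y|\le\tan\frac\pi p\Big\}.$$
Take $h_t(x)=\frac{\operatorname{Re}\sigma}2\,\phi\big(x\overline{z_t}/|z_t|\big)^2$. At $x=\lambda^kz_t$, its subdifferential is $\{(\operatorname{Re}\sigma)(1+iy)x:|y|\le\tan(\pi/p)\}$, which contains $\sigma x$.

*Case 3.* Take $h_t(x)=\frac{\operatorname{Re}\sigma}2|x|^2$ on the line $\mathbb Rz_t$, and $+\infty$ elsewhere. On that line, $\partial h_t(x)=(\operatorname{Re}\sigma)x+i\mathbb Rz_t$, which contains $\sigma x$.

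In every case $h\ge0=h(0)$, so $\mathbf x^\star=0$ and
$$G_k=\tfrac12|\lambda|^{2k}\big(z^*Az+\operatorname{Re}\sigma\,\|z\|^2\big).\qquad∎$$

For later use, substitute
$$\lambda=\frac{1+i\theta}{1-i\theta}\cdot\frac{1-\eta}{1+\eta},\qquad\theta>0,\quad0\le\eta<1.$$
Then $1-|\lambda|^2\le4\eta$, and (6) becomes
$$\big[2(i\theta-\eta)(I+K)+(1-i\theta\eta)A+\sigma(1+i\theta)(1-\eta)I\big]z=0.\tag{9}$$

## Appendix C (Persistence of eigenvalues)

We prove Lemma 3. Let $R_1\le R_2$ be the maxima over the segment and the disc, and let $n$ be the size of $F$.

The map $w(\zeta)=c+\frac\delta2(\zeta+\zeta^{-1})$ sends the unit circle onto the segment. It sends the annulus $1\le|\zeta|\le25$ into the disc. Write $w_0=w(\zeta_0)$ with $|\zeta_0|\ge1$. Since $\frac12(5-\frac15)>2$, we have $|\zeta_0|\le5$.

Apply Hadamard's three-circles theorem to $\operatorname{tr}\big(F(w(\zeta))^j\big)$ on this annulus. It gives
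$$\big|\operatorname{tr}\big(F(w_0)^j\big)\big|\le n\,(R_1R_2)^{j/2}.$$
For any matrix $X$ with eigenvalues $\xi_l$, we have $\sum_j\operatorname{tr}(X^j)y^j=\sum_l(1-\xi_ly)^{-1}$. The radius of convergence of this series shows that $\limsup_j|\operatorname{tr}X^j|^{1/j}=\operatorname{spr}X$. Taking $j$-th roots completes the proof. ∎

## Appendix D (Quadratic stage costs)

We prove Lemma 4. For $\operatorname{Re}\sigma>-1$, let $F(\sigma)=(M+\sigma I)^{-1}(M-A)$. This function is holomorphic, and its eigenpairs are the solutions of (6).

A unit eigenvector with values $a,s$ has eigenvalue
$$\lambda=\frac{1-a/2+is}{1+a/2+is+\sigma}.$$
Writing $\sigma=\sigma_1+i\sigma_2$ and $y=s+\sigma_2$, we obtain
$$|\lambda|^2-1=\frac{\sigma_2^2-2y\sigma_2-(2+\sigma_1)(a+\sigma_1)}{(1+a/2+\sigma_1)^2+y^2}.\tag{10}$$

We apply Lemma 3 twice in the following way. Suppose $\operatorname{spr}F(w_0)\ge1$, the segment lies in $[0,\infty)$, and (10) is at most $\epsilon$ on the disc. Then some real $\sigma\ge0$ has an eigenvalue with $|\lambda|^2\ge1/(1+\epsilon)$. By Lemma 2, $T_0\ge1/\epsilon$.

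**The bound on $\alpha$.** We may assume $\alpha\ge28$, since $T_0\ge1$. Take $c=\delta=1/\alpha$ and $w_0=-\delta$. The matrix $A-\delta I$ is singular, so $F(w_0)$ has eigenvalue $1$.

On the disc we have $|\sigma|\le\frac12$, $|\sigma_2|\le13\delta$ and $a+\sigma_1\ge-11\delta$. The denominator in (10) is at least $\max\{\frac14,|y|\}$. Hence (10) is at most
$$4\big(169\delta^2+\tfrac{55}2\delta\big)+26\delta\le161\delta .$$
Thus $T_0\ge\alpha/161$.

**The bound on $\beta^2$.** If $s_0<13(2+a_0)$, then
$$\beta^2\le169(2+a_0)(1+2/a_0)\le169(2+a_0)(1+2\alpha),$$
and the first part gives the claim. Assume now that $s_0\ge13(2+a_0)$.

The least eigenvalue of the Hermitian matrix $A+2i\theta K$ is $\min_z(a-2\theta s)$. It is positive at $\theta=0$ and at most $-a_0$ at $\theta=a_0/s_0$. So it equals $-a_0$ for some $\theta\in(0,a_0/s_0]$. By (9) with $\eta=0$, the matrix $F(w_0)$ has an eigenvalue of modulus one for
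$$w_0=\frac{a_0-2i\theta}{1+i\theta}.$$

Take $c=a_0$ and $\delta=a_0(2+a_0)/(2s_0)$. Then $|w_0-c|\le\theta(2+a_0)\le2\delta$, and $13\delta\le a_0/2$. In particular, $\sigma_1\ge a_0/2$ on the disc.

Put $g=a_0(4+a_0)/4$. On the disc, the denominator in (10) is at least $g+y^2$. The numerator is at most
$$\sigma_2^2+2|y\sigma_2|-g\le\sigma_2^2(g+y^2)/g .$$
So (10) is at most $169\delta^2/g\le169(2+a_0)/\beta^2$. Therefore $\beta^2\le169(2+a_0)T_0$. ∎

## Appendix E (Polygonal stage costs)

We prove Lemma 5.

**Choice of the polygon.** Since $a_0/s_0\le1$, there is a largest integer $p\ge4$ with $\theta:=\tan(\pi/p)\ge a_0/s_0$. We have $\tan\frac\pi p\le\frac4p$ and $\tan\frac\pi{p+1}\ge\frac\pi{p+1}$. It follows that
$$\frac{a_0}{s_0}\le\theta\le\min\Big\{1,\frac{2a_0}{s_0}\Big\},\qquad\theta^2\beta^2\le4a_0.\tag{11}$$
Define
$$B(\eta)=-(1-i\theta\eta)A-2(i\theta-\eta)K .$$
An eigenvalue of $B(\eta)$ whose unit eigenvector has values $a,s$ equals
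$$\xi=(2\theta s-a)+i\eta(\theta a+2s).\tag{12}$$
The matrix $B(0)$ is Hermitian. Its largest eigenvalue is
$$\nu=\max_z(2\theta|s|-a)\ge2\theta s_0-a_0\ge a_0 .$$

**A large eigenvalue for some $\eta>0$.** Put $\delta=4\theta^2/a_0$ and $\epsilon=1/80$. On the disc $|\eta-2\delta|\le13\delta$, we have $|\eta|\le15\delta\le\epsilon\theta$, because $a_0\ge5000$. By (11), (12) and $|s|\le\beta\sqrt a$, every eigenvalue there satisfies
$$\begin{aligned}\operatorname{Re}\xi&\le2\theta|s|-a+\epsilon(a+2\theta|s|)\\&=(1-2\epsilon)(2\theta|s|-a)+\epsilon(6\theta|s|-a)\\&\le\nu+9\epsilon\theta^2\beta^2\le\tfrac32\nu .\end{aligned}$$
Apply Lemma 3 to $F(\eta)=\exp B(\eta)$, with $c=2\delta$ and $w_0=0$. It gives a real $\eta\in[\delta,3\delta]$ and an eigenvalue $\xi$ of $B(\eta)$ with
$$\operatorname{Re}\xi\ge\nu/2\ge a_0/2 .$$

**The argument of that eigenvalue.** For its unit eigenvector, $2\theta s-a\ge a_0/2$. This implies $s\ge a_0/(4\theta)$. It also implies $a\le2\theta s\le2\theta\beta\sqrt a$, so that $a\le16a_0$ and $s\le8a_0/\theta$ by (11). Now (12) gives
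$$2\theta=\frac{\delta a_0}{2\theta}\le\operatorname{Im}\xi\le\frac{96\,\delta a_0}\theta=384\,\theta .$$
Equation (9) holds with
$$\sigma=\frac{\xi+2\eta-2i\theta}{(1+i\theta)(1-\eta)}.$$
The numerator has real part at least $2500$ and imaginary part in $[0,382\theta]$. Its argument therefore lies in $[0,\pi/p]$. The denominator has argument $\pi/p$, so $|\arg\sigma|\le\pi/p$.

The corresponding $\lambda$ has argument $2\pi/p$, so case 2 of Lemma 2 applies. Finally, by (11),
$$1-|\lambda|^2\le4\eta\le\frac{48\theta^2}{a_0}\le\frac{192}{\beta^2}.\qquad∎$$

## Appendix F (Subspace constraints)

We prove Lemma 6. Fix $t$, take $h_t=0$, and constrain all other blocks to zero. Each sweep multiplies $x_t$ by $\lambda=(2-D_{tt})/(2+D_{tt})$, and $1-\lambda^2\le8/D_{tt}$. Hence $\|D\|\le8T_0$.

Now suppose $\beta^2\le\|K\|$. We may assume $\|K\|>24$ and $\|K\|^2\ge120\Lambda$, since otherwise the claim is immediate.

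For $\lambda=-(1-\eta)/(1+\eta)$ with $0<\eta<1$, equation (6) reads
$$(\eta A-2K)z=\big(2+\sigma(1-\eta)\big)z .$$
A unit eigenvector has eigenvalue $\xi=\eta a-2is$. Thus $\operatorname{Re}\sigma\ge0$ exactly when $\eta a\ge2$.

Apply Lemma 3 to $F(\eta)=\eta A-2K$, with $\delta=8/\|K\|$, $c=2\delta$ and $w_0=0$. We have $\operatorname{spr}F(0)=2\|K\|$. On the disc,
$$\operatorname{spr}F\le2\|K\|+15\delta\Lambda\le3\|K\| .$$
So some $\eta\in[\delta,3\delta]\subset(0,1)$ has an eigenvalue with $|\xi|\ge\frac43\|K\|$.

Since $\eta a\le3\delta\Lambda\le\frac15\|K\|$, its eigenvector has $|s|\ge\frac12\|K\|$. Therefore $a\ge s^2/\beta^2\ge\frac14\|K\|$, and $\eta a\ge2$. Case 3 of Lemma 2 applies, with $1-\lambda^2\le4\eta\le96/\|K\|$. ∎

## Appendix G (Switching costs of order $q$)

We prove Theorem 4, again dropping the factor $I_d$. Let $Z$ be the $N\times N$ lower shift and $U=I-Z$, so that $Q_0=\gamma(U^q)^{\mathsf T}U^q$. Then $\|Q_0\|\le4^q\gamma$ and $(Q_0)_{tt}\ge\gamma$. Moreover,
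$$z^*Kz=i\sum_{j=1}^q\sum_{t>j}A_{t,t-j}\operatorname{Im}\big(\overline{z_t}\,z_{t-j}\big).\tag{13}$$

**Part (a).** The stated steps are positive and give $E=\varepsilon I$ with $\varepsilon=\gamma\kappa^{-1/(2q)}$. Hence $\alpha\le\kappa^{1-1/(2q)}$ and $\Lambda\le(4^q+1)\kappa^{1/(2q)}$.

Let $\|z\|=1$. We have $|\operatorname{Im}(\overline{z_t}z_{t-j})|\le|z_t|\,|z_t-z_{t-j}|$ and $\|(I-Z^j)z\|\le j\|Uz\|$. So (13) gives $|z^*Kz|\le C_q\gamma\|Uz\|$.

The Kallman–Rota inequality [22] states that the generator $X$ of a contraction semigroup satisfies $\|Xw\|^2\le4\|w\|\,\|X^2w\|$. It applies to $X=-U$, since $\|Z\|\le1$. It shows that the sequence $2^{j^2}\|U^jz\|$ is log-convex in $j$. Thus $\|Uz\|\le2^{q-1}\|U^qz\|^{1/q}$.

With $y=\|U^qz\|^2$, we conclude that
$$\frac{|z^*Kz|^2}{(z^*Az)(z^*Ez)}\le C_q\frac\gamma\varepsilon\cdot\frac{y^{1/q}}{y+\kappa^{-1}}\le C_q\frac\gamma\varepsilon\,\kappa^{1-1/q}=C_q\kappa^{1-1/(2q)}.$$
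This bounds $\Gamma$. The regret bound follows from Corollary 2.

**Part (b).** For every $E\succ0$ and $z\ne0$, the arithmetic–geometric mean inequality gives
$$\Gamma\ge\alpha+\beta^2\ge\frac{2|z^*Kz|}{z^*Az}.\tag{14}$$
Fix a smooth real function $\chi$, compactly supported in $(0,1)$, with $\int\chi^2=1$. Put $n=\lceil\kappa^{1/(2q)}\rceil$ and $z_t=\chi(t/n)e^{it/n}$. The $q$-th differences of $z$ are at most $C_qn^{-q}$ in modulus, so
$$z^*Az\le C_q(\gamma n^{1-2q}+\mu n)\le C_q\mu n .$$

Since $N\ge n+q$, the entries of $A$ that contribute to (13) are $A_{t,t-j}=\gamma e_{q,j}$, where $e_{q,j}=(-1)^j\binom{2q}{q+j}$. These numbers satisfy
$$e_{q,j}=2e_{q-1,j}-e_{q-1,j-1}-e_{q-1,j+1}.$$
Summation by parts gives $\sum_{j\ge1}je_{q,j}=-\binom{2q-2}{q-1}$. Also, as $n\to\infty$,
$$\sum_t\operatorname{Im}\big(\overline{z_t}z_{t-j}\big)=-\sin\frac jn\sum_t\chi\Big(\frac tn\Big)\chi\Big(\frac{t-j}n\Big)\longrightarrow-j .$$
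Hence $|z^*Kz|\ge\gamma/2$ once $n$ exceeds a threshold that depends only on $q$.

By (14), $\Gamma\ge c_q\kappa^{1-1/(2q)}$ above this threshold. Below it, $\kappa$ is bounded and $\Gamma\ge2$ gives the same estimate. Theorem 3(b) with $m=q+1$ completes the proof. ∎
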